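# Smooth Imitation Learning without Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the reduction of smooth imitation learning to regression, in which each round interpolates the current policy with a newly trained one. The horizon-free guarantees of Le et al. require contractive policies. They also either assume that regression is accurate at every state, or certify no progress below an error floor. We remove these restrictions by changing the states on which regression is trained. We assume exogenous inputs, bounded actions, a convex Lipschitz loss, and feedback at states that the learner chooses. For policies with any finite Lipschitz constant and a $d$-dimensional action history, the last policy after $N$ rounds exceeds the average regression error by $\tilde O(\sqrt{d/N})$, or by $\tilde O(d/N)$ for strongly convex losses, at every horizon. When $\log^3N\lesssim d\le N$, both rates are optimal up to logarithmic factors among reductions that output an interpolation, even for contractive policies. Our exploration step takes time exponential in $d$. We prove that reductions restricted to on-policy states, or to few policy evaluations, can be held to an inverse-polylogarithmic rate.

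## 1 Introduction

Many controllers, from broadcast cameras to assistive robots, are trained to reproduce the continuous actions of an expert. A learned controller sees its own past actions, so its errors change the states on which it is tested. A learning reduction must therefore convert a regression guarantee on the training distribution into a guarantee for the closed loop.

Le, Yue and Carr [1] do this with a deterministic form of the SEARN update [3]. They prove a policy improvement bound that is independent of the horizon, provided every policy is a contraction in its previous action. The later SIMILE analysis [2] keeps this condition for its horizon-free bound, and suggests that some stability condition may be needed for convergence. The condition is restrictive. It excludes holding the previous action, as well as the constant-velocity rule $2a_{t-1}-a_{t-2}$.

We show that the same update converges without contraction if the learner may also train on states off its current trajectory. We then show that, in a broad range of dimensions, contraction improves the worst-case rate by at most logarithmic factors.

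## 2 Problem Setup

Actions lie in a compact convex set $\mathcal A\subset\mathbb R^k$ of Euclidean diameter $R>0$. As in [1], the state $s_t=(x_t,z_t)$ consists of an input $x_t$ and the history $z_t=(a_{t-1},\dots,a_{t-\tau})\in\mathcal A^\tau$. The history has dimension $d=k\tau$. The distance between two histories is the largest Euclidean distance over the $\tau$ lags. A policy plays $a_t=\pi(s_t)\in\mathcal A$.

The inputs are exogenous: the law of $(x_{1:T},z_1)$ is arbitrary but does not depend on the policy. Let $\omega=(x_{1:T},z_1,t)$, with $t$ uniform on $\{1,\dots,T\}$. Write $x=x_t$, and let $z^\pi(\omega)$ be the history that $\pi$ reaches at time $t$. With $\ell_\pi(s)=\ell(s,\pi(s))$, the imitation loss is
$$L(\pi)=\mathbb E_\omega\,\ell_\pi(x,z^\pi(\omega)).$$

All maps are measurable, and we assume the following.

- The loss $\ell(s,a)$ is bounded. It is $L_\ell$-Lipschitz and $\kappa$-strongly convex in $a$, where $L_\ell>0$ and $\kappa=0$ means convex. It is $L_z$-Lipschitz in $z$.
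- Policies in $\Pi$ are $L_\Pi$-Lipschitz in $z$, for **any** finite $L_\Pi$. We take $\Pi$ to be convex, since passing to the convex hull preserves $L_\Pi$.

Thus $\ell_\pi$ is $\Lambda$-Lipschitz in $z$, where $\Lambda=L_z+L_\ell L_\Pi$.

For the update $\pi_{new}=\beta\hat\pi+(1-\beta)\pi$ and $L_\Pi<1$, Theorem 4.1 of [1] reads
$$L(\pi_{new})-L(\pi)\le\beta\Big[\epsilon-L(\pi)+(1-\beta)L_\ell L_\Pi\delta\,\frac{1+L_\Pi}{1-L_\Pi}\Big].\tag{1}$$
Here $\epsilon$ and $\delta$ bound $\ell_{\hat\pi}(s)$ and $\|\hat\pi(s)-\pi(s)\|$ at *every* state. Under that hypothesis $\beta=1$ already gives loss at most $\epsilon$, but regression normally controls only an average.

SIMILE [2] lets $\epsilon$ be the average loss on the states visited by $\pi$, and $\delta$ the largest difference on those states. Again for $L_\Pi<1$, it obtains
$$L(\pi_{new})-L(\pi)\le\beta\Big[\epsilon-L(\pi)+\frac{L_\ell L_\Pi\delta}{(1-\beta)(1-L_\Pi)}\Big].\tag{2}$$
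The drift term is of first order in $\beta$. No step size therefore certifies progress once $L(\pi)\le\epsilon+L_\ell L_\Pi\delta/(1-L_\Pi)$. Neither bound has a term for the dependence of $\ell$ on $z$, so we compare with them at $L_z=0$.

## 3 Our Contributions

We keep the deterministic update of [1] and prove the following.

- **Improvement without contraction** (Theorem 4.1). We bound the change in a potential that controls $L$. The bound holds for every $L_\Pi$ and uses only averages on the training distribution. Its drift is of second order in $\beta$, and disappears for strongly convex losses and small steps. It implies (2) as a special case.
- **Convergence without a floor** (Theorem 4.2). The last policy reaches the average regression error on the chosen training distributions. The rate is independent of $T$ and depends only logarithmically on $L_\Pi$.
- **Near-optimality** (Theorem 5.1). For $\tau=1$ and $\log^3N\gtrsim 1$ with $\log^3N\lesssim k\le N$, no choice of training distributions and interpolation weights improves the dependence on $k$ and $N$ by more than logarithms. This holds for every fixed $L_\Pi>0$.
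- **Necessity of the exploration** (Theorem 5.2). On a contractive instance with an exact regression routine, our excess loss is $O(\log^4N/N)$, while every on-policy interpolating reduction has excess $\Omega(1/\log^3N)$. A similar barrier applies to reductions that evaluate the learned policies too few times.

Our regression error is measured partly off-policy. It is never larger than the uniform $\epsilon$ in (1), but it can be larger than the on-policy error in (2).

Other reductions make different assumptions. DAgger [4] needs no contraction, but it needs a no-regret online learner. CMILe [5] uses deterministic interpolation and constrains its iterates to be incrementally stable. Zhang et al. [6] control compounding error by action chunking or noise injection, under stability of the dynamics or of the expert's closed loop.

Our exploration rule comes from robust learning. Feige, Mansour and Schapire [7] run multiplicative weights over the corruptions of each example, and [8] extends this to regression. We treat the action history as the corruption. Given that view, the rate for convex losses is the usual multiplicative-weights rate. Our analysis combines log-sum-exp smoothing [9] with the Frank–Wolfe step schedule [10].

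Montasser, Hanneke and Srebro [11] bound from below the number of learner calls in robust classification, where an adversary selects the test point. Our lower bounds have no such adversary. Every interpolation must *steer itself* into a state where it errs, and it must do so with contractive dynamics. Arranging this is the main new construction.

## 4 Approach

### 4.1 Learning Reduction Approach

For each $\omega$, fix a nonempty *exploration set* $G(\omega)\subset\mathcal A^\tau$ with at most $e^K$ points. For $\eta>0$ define the potential and the covering error
$$\Phi_\eta(\pi)=\mathbb E_\omega\,\frac1\eta\log\Big(\frac1{|G(\omega)|}\sum_{z\in G(\omega)}e^{\eta\ell_\pi(x,z)}\Big),\qquad r(\pi)=\mathbb E_\omega\,\mathrm{dist}\big(z^\pi(\omega),G(\omega)\big).$$

The training distribution $D_{\pi,\eta}$ draws $\omega$, then draws $z\in G(\omega)$ with probability proportional to $e^{\eta\ell_\pi(x,z)}$, and returns the state $(x,z)$. It leaves the law of the inputs unchanged and favors histories on which $\pi$ does badly.

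**Algorithm 1** Smooth imitation learning with reweighted histories

**Require:** routine $Regress$, sets $G$, parameter $\lambda>0$, any $\pi_0\in\Pi$

1. **for** $n=1,\dots,N$ **do**
2. $\quad$ Set $\eta_n=\lambda n$, $\beta_n=2/(n+1)$ and $D_n=D_{\pi_{n-1},\eta_n}$.
3. $\quad$ Train $\hat\pi_n=Regress(D_n)\in\Pi$.
4. $\quad$ Set $\pi_n=\beta_n\hat\pi_n+(1-\beta_n)\pi_{n-1}$.
5. **return** $\pi_N$

Since $\beta_1=1$, the output is a convex combination of $\hat\pi_1,\dots,\hat\pi_N$. It is deterministic and stationary, and it satisfies every convex smoothness constraint that they satisfy. Drawing one state from $D_n$ takes $|G(\omega)|$ loss evaluations. Appendix A discusses implementation.

### 4.2 Theoretical Guarantee

All proofs are in Appendix B.

**Theorem 4.1 (Policy Improvement).** *Under the assumptions of Section 2, let $\pi,\hat\pi\in\Pi$, and let $\beta\in[0,1]$ satisfy $\beta\eta L_\ell R\le1$. Put*
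$$\epsilon=\mathbb E_{D_{\pi,\eta}}\ell_{\hat\pi}(s),\qquad\delta^2=\mathbb E_{D_{\pi,\eta}}\|\hat\pi(s)-\pi(s)\|^2.$$
*Then $\pi_{new}=\beta\hat\pi+(1-\beta)\pi$ satisfies*
$$\Phi_\eta(\pi_{new})-\Phi_\eta(\pi)\le\beta\Big[\epsilon-\Phi_\eta(\pi)+\Big(\beta\eta L_\ell^2-\frac{(1-\beta)\kappa}2\Big)\delta^2\Big].\tag{3}$$
*Moreover, every $\pi'\in\Pi$ satisfies*
$$L(\pi')\le\Phi_\eta(\pi')+K/\eta+\Lambda r(\pi').\tag{4}$$

Whenever $\Phi_\eta(\pi)>\epsilon$, a small positive step therefore decreases the potential. If $\kappa>0$, the drift term is nonpositive for all $\beta\le\kappa/(\kappa+2\eta L_\ell^2)$. The loss $L$ itself need not decrease in each round.

On-policy training is the case $G(\omega)=\{z^\pi(\omega)\}$. For $\tau=1$ and $L_\Pi<1$, the theorem then gives
$$L(\pi_{new})-L(\pi)\le\beta\Big[\epsilon-L(\pi)+\frac{\Lambda\delta}{1-L_\Pi}\Big],\tag{5}$$
which implies (2) when $L_z=0$. The floor in (2) thus comes from the covering error of a one-point exploration set. A larger set removes it.

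**Theorem 4.2 (Convergence).** *Under the assumptions of Section 2, put*
$$K=k\tau\log\big(3N(1+\Lambda/L_\ell)\big).$$
*There is a fixed set $G$ with at most $e^K$ points for which Algorithm 1 has the following guarantees, for every horizon $T$ and every finite $L_\Pi$. Let*
$$\epsilon_n=\mathbb E_{D_n}\ell_{\hat\pi_n},\qquad\bar\epsilon=\sum_{n=1}^N\frac{2n}{N(N+1)}\,\epsilon_n.$$

*(a) If $N\ge4K$ and $\lambda=\sqrt{K/N}/(L_\ell R)$, then*
$$L(\pi_N)\le\bar\epsilon+5L_\ell R\sqrt{K/N}.$$

*(b) If $\kappa>0$ and $\lambda=\kappa/(4L_\ell^2)$, then*
$$L(\pi_N)\le\bar\epsilon+\frac{14L_\ell^2K}{\kappa N}.$$

The regression error enters with coefficient one. Part (b) covers the squared loss to a Lipschitz expert, with $\kappa=2$.

## 5 Lower Bounds

An *interpolating reduction* chooses state distributions $D_1,\dots,D_N$ adaptively, receives an answer $\hat\pi_n$ to each, and outputs any convex combination $\pi$ of the answers. It may randomize, and it knows the expert, the loss and the input law. Unless we say otherwise, it sees each answer in full. Our lower bounds do not cover other forms of output.

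A regression routine is *$(\epsilon,\gamma)$-valid* if every answer is $\gamma$-Lipschitz in $z$ and satisfies $\mathbb E_{D_n}\ell_{\hat\pi_n}\le\epsilon$. It may randomize and remember earlier calls.

In this section $\tau=1$, $\mathcal A$ is the unit ball, $z_1=0$, and the expert always plays $0$. The input is drawn from a finite set and stays fixed during the episode. The constants $c,C>0$ are absolute.

**Theorem 5.1 (Number of Rounds).** *Let $\gamma\in(0,1]$, $T\ge2$, $N\ge2$ and $C\log^3N\le k\le N$. For each loss below, there are an input law, an $\epsilon\in(0,1)$ and an $(\epsilon,\gamma)$-valid routine such that every $N$-round interpolating reduction has, with probability at least $0.9$,*
$$L(\pi)-\epsilon\ \ge\ \begin{cases}\dfrac{c\gamma}{\log^{5/2}N}\sqrt{\dfrac kN}&\text{for }\ell(s,a)=\|a\|_\infty,\\[3mm]\dfrac{c\gamma^2}{\log^5N}\,\dfrac kN&\text{for }\ell(s,a)=\|a\|_2^2.\end{cases}$$

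Call a reduction *on-policy* if each $D_n$ is supported on states visited by convex combinations of the expert and the earlier answers. This includes the algorithms of [1, 2] run with exact expert feedback, under any step-size rule, with or without data aggregation.

**Theorem 5.2 (Cost of Exploration).** *Let $\gamma\in(0,1]$, $T\ge2$, $N\ge2$, $k\ge C\log^3N$ and $\ell(s,a)=\|a\|_2^2$. There are an input law and an $\epsilon\in(0,1)$ for which the following hold.*

*(a) There is a finite policy class over which exact loss minimization, with a fixed rule for ties, is $(\epsilon,\gamma)$-valid. With this routine, every on-policy $N$-round interpolating reduction has*
$$L(\pi)-\epsilon\ge c\gamma^2/\log^3N.$$

*(b) There is an $(\epsilon,\gamma)$-valid routine that forces the same bound, with probability at least $0.9$, on every $N$-round interpolating reduction that sees the answers only through at most $\exp(ck/\log^2N)$ point evaluations.*

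On the instance in (a) with $k=\lceil C\log^3N\rceil$, and with the same routine, Theorem 4.2(b) gives $L(\pi_N)-\epsilon\le O(\log^4N/N)$. Part (b) shows that, with black-box policies, our rates require a number of evaluations exponential in $k/\log^2N$.

## A Feedback, Local Exploration and Regression Trees

These remarks use the net $G$ of radius $r_0$ constructed in Section B.2.

**Simulated feedback.** The proof of Theorem 4.1 treats each $\omega$ separately. Hence $\omega$ may also contain a recorded demonstration $a^*$ on which the loss depends. In the spirit of the virtual feedback of [1], a fixed recovery target such as $a_t^*+\frac12(a_{t-1}-a^*_{t-1})$ then labels all of $G$ with no further expert queries.

**Local exploration.** Suppose that $L_\Pi<1$ and that every $\hat\pi_n$ is within $\bar\delta$ of $\pi_0$ at all states. Then so is $\pi_N$. By induction on $t$, the histories of $\pi_N$ and $\pi_0$ stay within $\bar\delta/(1-L_\Pi)$ of each other. Theorem 4.2 therefore still holds if $G(\omega)$ keeps only the net points within $r_0+\bar\delta/(1-L_\Pi)$ of $z^{\pi_0}(\omega)$.

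**Regression trees.** The trees used in [1] are discontinuous, but the proof of (3) uses no continuity of the policies. Let $[z]$ be a nearest net point to $z$, and deploy the policy $(x,z)\mapsto\pi_N(x,[z])$. Its loss at $(x,z)$ is at most $\ell_{\pi_N}(x,[z])+L_zr_0$. So Theorem 4.2 holds for this policy with $\Lambda=L_z$, for arbitrary measurable regressors with values in $\mathcal A$.

## B Theoretical Analysis

### B.1 Proof of Theorem 4.1

Fix $\omega$. Let $\phi(\pi)$ be the quantity inside the expectation that defines $\Phi_\eta(\pi)$, and let $p(z)\propto e^{\eta\ell_\pi(x,z)}$ on $G(\omega)$. Put $W=\ell_{\pi_{new}}-\ell_\pi$. Lipschitz continuity and strong convexity give, at each state,
$$|W|\le\beta L_\ell\|\hat\pi-\pi\|\le\frac1\eta,\qquad W\le\beta(\ell_{\hat\pi}-\ell_\pi)-\frac\kappa2\beta(1-\beta)\|\hat\pi-\pi\|^2.$$
Since $e^y\le1+y+y^2$ for $|y|\le1$, and $\log(1+y)\le y$,
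$$\begin{aligned}\phi(\pi_{new})-\phi(\pi)&=\frac1\eta\log\mathbb E_pe^{\eta W}\le\mathbb E_pW+\eta\,\mathbb E_pW^2\\&\le\beta\Big[\mathbb E_p\ell_{\hat\pi}-\mathbb E_p\ell_\pi+\Big(\beta\eta L_\ell^2-\frac{(1-\beta)\kappa}2\Big)\mathbb E_p\|\hat\pi-\pi\|^2\Big].\end{aligned}$$
The definition of $p$ gives
$$\mathbb E_p\ell_\pi=\phi(\pi)+\eta^{-1}\mathrm{KL}(p\,\|\,\mathrm{uniform})\ge\phi(\pi).$$
Substituting this and averaging over $\omega$ proves (3).

For (4), note that $\max_{z\in G(\omega)}\ell_{\pi'}(x,z)\le\phi(\pi')+K/\eta$. Compare $z^{\pi'}(\omega)$ with its nearest point in $G(\omega)$, use that $\ell_{\pi'}$ is $\Lambda$-Lipschitz, and average over $\omega$. ∎

To derive (5), take $G(\omega)=\{z^\pi(\omega)\}$ and $K=0$. Then $\Phi_\eta(\pi)=L(\pi)$, and $\epsilon,\delta$ do not depend on $\eta$. The histories $z'_t$ of $\pi_{new}$ and $z_t$ of $\pi$ start at the same point and satisfy
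$$\|z'_{t+1}-z_{t+1}\|\le L_\Pi\|z'_t-z_t\|+\beta\|\hat\pi(x_t,z_t)-\pi(x_t,z_t)\|.$$
Summing over $t$ and using Cauchy–Schwarz gives $r(\pi_{new})\le\beta\delta/(1-L_\Pi)$. Combine (3) with (4) and let $\eta\to0$.

### B.2 Proof of Theorem 4.2

Let $r_0=R/(N(1+\Lambda/L_\ell))$. By comparing volumes, a maximal $r_0$-separated subset of $\mathcal A$ has at most $(1+2R/r_0)^k$ points. Let $G$ be its $\tau$-fold product. Then $|G|\le e^K$, and $\Lambda r(\pi)\le\Lambda r_0\le L_\ell R/N$ for every $\pi$. Also $K\ge1$.

We next check that $\kappa R\le2L_\ell$. Fix $s$ and take $a,a'$ at distance $R$ with $\ell(s,a')\le\ell(s,a)$. For $y\in(0,1)$,
$$-yL_\ell R\le\ell(s,a+y(a'-a))-\ell(s,a)\le-\tfrac\kappa2y(1-y)R^2.$$
Dividing by $y$ and letting $y\to0$ gives the claim. In both parts of the theorem it follows that $\beta_n\eta_nL_\ell R\le2\lambda L_\ell R\le1$, so (3) applies in every round.

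The quantity
$$\Phi_\eta(\pi)+\frac K\eta=\mathbb E_\omega\Big[\frac1\eta\log\sum_{z\in G}e^{\eta\ell_\pi(x,z)}+\frac{K-\log|G|}\eta\Big]$$
is nonincreasing in $\eta$, because both terms are. Put $U_n=\Phi_{\eta_n}(\pi_n)+K/\eta_n$. Then (3) gives
$$U_n\le(1-\beta_n)U_{n-1}+\beta_n\Big[\epsilon_n+\frac K{\lambda n}+e_n\Big],\qquad e_n=\Big(\beta_n\eta_nL_\ell^2-\frac{(1-\beta_n)\kappa}2\Big)\delta_n^2.$$
Here $\delta_n\le R$, and the first term is absent for $n=1$. Multiply by $n(n+1)$, sum over $n$, and apply (4):
$$L(\pi_N)\le\bar\epsilon+\frac{2K}{\lambda N}+\frac2{N(N+1)}\sum_{n=1}^Nne_n+\frac{L_\ell R}N.$$

In case (a), $e_n\le2\lambda L_\ell^2R^2$. The excess over $\bar\epsilon$ is at most
$$4L_\ell R\sqrt{K/N}+L_\ell R/N\le5L_\ell R\sqrt{K/N}.$$

In case (b), $e_n=\kappa\delta_n^2/(2(n+1))$, so $ne_n\le2L_\ell^2/\kappa$. The excess is at most
$$(8K+4+2)\frac{L_\ell^2}{\kappa N}\le\frac{14L_\ell^2K}{\kappa N}.\qquad∎$$

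### B.3 The Hard Policies

Write an action as $(u,y)\in\mathbb R^{k-1}\times\mathbb R$. Each hard policy writes a fixed *address* in $u$, and makes an error in $y$ that depends on the previous address. An interpolation writes a mixture of addresses. We arrange that this mixture always triggers errors in the earlier of the policies being mixed.

Put
$$J=1+\lceil\log_2N\rceil,\qquad\theta=\frac1{12J},\qquad m=\lfloor(k-1)\theta^2/8\rfloor.$$
For large $C$, the condition $k\ge C\log^3N$ gives $m\ge20J$ and $m=\Omega(k/J^2)$. In particular, $N2^m\le e^{(k-1)\theta^2/4}$.

By Hoeffding's inequality, two independent normalized sign vectors in $\mathbb R^{k-1}$ have inner product larger than $\theta$ in absolute value with probability at most $2e^{-(k-1)\theta^2/2}$. A union bound gives a set $V$ of $N2^m$ unit vectors with $|\langle v,v'\rangle|\le\theta$ for all $v\ne v'$. Split $V$ into sets $V_1,\dots,V_N$ of size $2^m$.

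Let $P$ be the Euclidean projection onto $\mathrm{conv}(V\cup\{0\})$, and define
$$A_v(u)=(\langle Pu,v\rangle-2\theta)_+.$$

**Lemma B.1.**

*(i) If $u=\sum_v\mu_vv$ with $\mu_v\ge0$ and $\sum_v\mu_v\le1$, then $(\mu_v-3\theta)_+\le A_v(u)\le(\mu_v-\theta)_+$.*

*(ii) For every $u$, we have $\sum_vA_v(u)\le1$, and at most $12J$ terms are nonzero.*

*(iii) For all $u,u'$, we have $\sum_v|A_v(u)-A_v(u')|\le9\sqrt J\,\|u-u'\|$.*

*Proof.* Part (i) follows from $|\langle u,v\rangle-\mu_v|\le\theta$. Part (ii) follows by applying (i) to $Pu$.

For (iii), let $S$ be the set of $v$ for which $A_v(u)$ or $A_v(u')$ is nonzero. Then $|S|\le24J$, so the Gram matrix of $S$ has norm at most $1+|S|\theta\le3$. By Cauchy–Schwarz, the sum is at most
$$\sum_{v\in S}|\langle Pu-Pu',v\rangle|\le\sqrt{72J}\,\|Pu-Pu'\|.$$
Finally, $P$ is nonexpansive. ∎

We use the dyadic decomposition familiar from tree-based counters [12]. For each *level* $j\in\{0,\dots,J-1\}$, split $\{1,\dots,N\}$ into consecutive blocks of length $2^j$, the last possibly shorter. Let $i_j(n)\le n$ be the first index of the block containing $n$. For a probability vector $w$ on $\{1,\dots,N\}$, put
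$$\mu_i^j=\sum_{n:\,i_j(n)=i}w_n,\qquad W_i=\sum_{n\le i}w_n.$$

**Lemma B.2.** *For every $w$,*
$$\sum_{j=0}^{J-1}\sum_{i=1}^N(\mu_i^j-3\theta)_+W_i\ge\frac18.$$

*Proof.* Let $i^*$ be the least index with $W_{i^*}\ge1/2$. The suffix $\{i^*,\dots,N\}$ has weight at least $1/2$. It is a disjoint union of at most $J$ blocks: expand the length of $\{i^*,\dots,2^{J-1}\}$ in binary, and discard the indices above $N$. Each of these blocks starts at an index $i\ge i^*$, where $W_i\ge1/2$. Together they contribute at least $\frac12(\frac12-3J\theta)=\frac18$. ∎

We now define the policies. The input $x$ is uniform on a finite set. Each input carries a level $j$, and all levels are equally frequent. Each input also carries vectors $v_i\in V_i$ and coefficients $\xi_{n,v}\in[-1,1]$, to be chosen below. We suppress their dependence on $x$.

For $\sigma\in(0,1/4]$, put $h=\gamma\sigma/(9\sqrt J)$. At a state $s=(x,(u,y))$, define
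$$f_n(s)=\sum_{v\in V}\xi_{n,v}A_v(u/\sigma),\qquad\psi_n(s)=\Big(\sigma v_{i_j(n)},\ \tfrac12+hf_n(s)\Big).$$
By Lemma B.1, $|f_n|\le1$ and $\psi_n$ is $\gamma$-Lipschitz in the previous action. Its last coordinate lies in $[1/4,3/4]$, so it maps into the unit ball.

The interpolation $\psi_w=\sum_nw_n\psi_n$ always writes the address $\sigma\bar u$, where $\bar u=\sum_i\mu_i^jv_i$. Its last coordinate is $1/2$ at time $1$. At every later time, the average of this coordinate over $x$ is $1/2+hF(w)$, where Lemma B.1(i) gives
$$F(w)=\mathbb E_x\sum_{i=1}^NA_{v_i}(\bar u)\sum_{n=1}^Nw_n\xi_{n,v_i}.\tag{6}$$

**Lemma B.3.** *Let $g\in(0,1]$ and $\Delta=\gamma g/(144\sqrt J)$. For each of the two losses there are $\sigma$ and $\epsilon\in(0,1)$, depending only on $g,\gamma,J$, such that:*

*(i) If $\mathbb E_Df_n\le g/4$, then $\mathbb E_D\ell_{\psi_n}\le\epsilon$.*

*(ii) If $F(w)\ge g$, then $L(\psi_w)-\epsilon$ is at least $\Delta$ for the loss $\|a\|_\infty$, and at least $2\Delta^2$ for the loss $\|a\|_2^2$.*

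*Proof.* Note that $hg/4=4\sigma\Delta$ and $1-1/T\ge1/2$.

For $\|a\|_\infty$, take $\sigma=1/4$ and $\epsilon=1/2+hg/4$. The loss of $\psi_n$ or $\psi_w$ equals its last coordinate, which gives (i). If $F(w)\ge g$, then $L(\psi_w)\ge1/2+hg/2=\epsilon+\Delta$.

For $\|a\|_2^2$, take $\sigma=\Delta$ and $\epsilon=1/4+2\sigma^2+hg/4$. Since $h\le\sigma$,
$$\ell_{\psi_n}=\sigma^2+(\tfrac12+hf_n)^2\le\tfrac14+2\sigma^2+hf_n,$$
which gives (i). The inequality $(\frac12+y)^2\ge\frac14+y$ gives
$$L(\psi_w)\ge\tfrac14+hg/2=\epsilon+4\Delta^2-2\Delta^2.\qquad∎$$

### B.4 Proof of Theorem 5.1

Take $M$ inputs of each level, where $M$ will be large. Carry out the following construction independently for each input. It uses the block-majority device from online learning lower bounds [13].

**Signs and addresses.** Label the vectors of each $V_i$ by the strings $b\in\{\pm1\}^m$, with coordinates indexed by residues modulo $m$. Draw independent uniform signs $\zeta_{n,i}$ for $n,i\le N$. For $v\in V_i$ with label $b$, set
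$$\xi_{n,v}=\zeta_{n,i}\,b_{n\bmod m}.$$
Let $v_i$ be the vector whose label has, at each residue $q$, the sign of
$$S_{i,q}=\sum_{n\le i,\ n\equiv q}\zeta_{n,i}.$$
Break ties, including empty sums, by independent fair coins.

The array $(\xi_{n,v_i})_{n,i}$ is independent of $(v_1,\dots,v_N)$. Indeed, fix $i$ and $q$, and flip all $\zeta_{n,i}$ with $n\equiv q$ together with the corresponding coin. This preserves the law of the construction, leaves the array unchanged, and flips exactly one label bit. So the labels are uniform given the array.

For $n>i$ we have $\mathbb E\xi_{n,v_i}=0$. For $n\le i$, let $S=S_{i,\,n\bmod m}$, and let $t$ be its number of terms. Since $m\le k\le N$, we have $t\le\lceil N/m\rceil\le2N/m$. Hölder's inequality gives
$$\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt{t/3}.$$
By symmetry among the terms of $S$,
$$\mathbb E\xi_{n,v_i}=\frac{\mathbb E|S|}t\ge\rho:=\sqrt{\frac m{6N}}.$$
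Combining (6), the independence above, and Lemmas B.1(i) and B.2 gives, for each fixed $w$,
$$\mathbb EF(w)\ge\frac\rho J\sum_{j,i}(\mu_i^j-3\theta)_+W_i\ge\frac\rho{8J}.$$
Set $g=\rho/(16J)$, and take $\sigma,\epsilon$ from Lemma B.3.

The function $F$ is an average of $M$ independent, identically distributed random functions of $w$. Each is drawn from a finite list of bounded functions that does not depend on $M$. The law of large numbers, applied to the frequencies of this list, gives uniform convergence in $w$. So for large $M$, with probability at least $0.95$,
$$F(w)\ge\tfrac32g\quad\text{for all }w.\tag{7}$$

**The routine.** In round $n$, call an input *heavy* if $D_n$ gives it mass greater than $M^{-1/2}$. The routine first replaces $f_n$ by zero on the heavy inputs. If the result has $D_n$-mean greater than $g/4$, we say that the round *fails*, and the routine replaces $f_n$ by zero on all inputs. It returns $\psi_n$ with this modified $f_n$ and with the addresses unchanged. By Lemma B.3(i), the routine is always valid.

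The answer in round $n'$ uses only addresses $v_i$ with $i\le n'$. Hence $D_n$ is determined by the reduction's randomness, the coins, and the signs $\zeta_{n',i}$ with $n'<n$. Condition on all of these.

The function $f_n$ is linear in the fresh signs $\zeta_{n,i}$. After the heavy inputs are zeroed, its $D_n$-mean is therefore a sum over the remaining inputs of independent centered terms. The term for $x$ is at most $D_n(x)$ in absolute value, so the variance is at most $M^{-1/2}$. By Chebyshev's inequality, some round fails with probability at most $16N/(g^2\sqrt M)$. This is below $0.05$ for large $M$.

Each round has at most $\sqrt M$ heavy inputs. If no round fails, the modifications change $F(w)$ by at most $M^{-1/2}$ for every $w$, and this is at most $g/2$ for large $M$. Together with (7), with probability at least $0.9$ the returned policies satisfy $F(w)\ge g$ for all $w$, including the weights that the reduction selects.

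Lemma B.3(ii) now applies, with
$$\Delta=\frac{\gamma\rho}{2304\,J^{3/2}}=\Omega\Big(\frac\gamma{J^{5/2}}\sqrt{\frac kN}\Big).\qquad∎$$

### B.5 Proof of Theorem 5.2

Use one input for each level, and the same vectors $v_i\in V_i$ for all inputs. Set
$$f_n(s)=\sum_{i\ge n}A_{v_i}(u/\sigma).$$
The inner sum in (6) equals $W_i$. By Lemmas B.1(i) and B.2, $F(w)\ge g:=1/(8J)$ for all $w$. Take $\sigma,\epsilon$ from Lemma B.3. Every convex combination of $\psi_1,\dots,\psi_N$ then has excess loss at least $2\Delta^2=\Omega(\gamma^2/J^3)$. It remains to show that the reduction receives only these policies.

**(a)** Fix the $v_i$ arbitrarily, and add the constant policy $\psi_{N+1}=(\sigma v_1,1/2)$. Its loss at every state is $\sigma^2+1/4\le\epsilon$. Since $f_n\ge0$, each $\psi_n$ has at least this loss, with equality wherever $f_n=0$. The routine minimizes the loss over $\{\psi_1,\dots,\psi_{N+1}\}$ and breaks ties by the least index. It is therefore valid.

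Suppose that the first $n-1$ answers lie in $\{\psi_1,\dots,\psi_{n-1}\}$. Every state in the support of an on-policy $D_n$ then has
$$u/\sigma\in\mathrm{conv}\{0,v_1,\dots,v_{n-1}\}.$$
By Lemma B.1(i), $f_n$ vanishes at such states. So $\psi_n$ is a minimizer, and the $n$th answer has index at most $n$. Induction completes the proof.

**(b)** We use the standard hidden-direction argument from oracle complexity. Draw the $v_i$ independently and uniformly from the $V_i$. In round $n$ the routine returns $\psi_n$, except that it replaces $f_n$ by zero if $\mathbb E_{D_n}f_n>g/4$. This routine is valid. Let the reduction make at most $Q\le2^{m/2}$ evaluations.

Consider an ideal run, with the same evaluation budget, in which no replacement occurs. In this run, once exactly $n$ answers have been given, an evaluation of $\psi_{n'}$ uses only the terms $n'\le i\le n$ of $f_{n'}$. Everything that the reduction does before answer $n+1$ is then independent of $v_{n+1},\dots,v_N$. The real and ideal runs agree unless one of two events occurs in the ideal run.

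- An evaluation made after exactly $n$ answers has $A_{v_i}(u/\sigma)>0$ for some $i>n$. By Lemma B.1(ii), this has probability at most $12J\,2^{-m}$ for each evaluation.
- Some round has $\mathbb E_{D_n}f_n>g/4$. The distribution $D_n$ is independent of $v_n,\dots,v_N$, so Lemma B.1(ii) bounds the expectation of $\mathbb E_{D_n}f_n$ by $2^{-m}$. By Markov's inequality, the event has probability at most $32J\,2^{-m}$ in each round.

Since $N\le2^{m/2}$ and $m\ge20J$, the total probability is at most $44J\,2^{-10J}<0.1$. Outside these events the answers are exactly $\psi_1,\dots,\psi_N$. Finally, $2^{m/2}\ge\exp(ck/\log^2N)$ for a small enough absolute constant $c$. ∎
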